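# SEGMENTARY CLOSEDNESS AND BRÉZIS PSEUDOMONOTONICITY: THE EXCEPTIONAL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far segmentary closedness can be improved to Brézis pseudomonotonicity without changing the solutions of the associated variational inequalities. On a Banach space with separable dual, a sequentially segmentary closed mapping with convex weakly\* compact values can be rescaled so that it is bounded and pseudomonotone along every weakly convergent sequence whose limit avoids countably many boundaries of closed convex sets. In infinite dimensions this is optimal: for every such countable union there is a mapping of this class for which the improvement is impossible at all points of the union. We also construct a Lipschitz segmentary closed operator on $\ell^2$ that is not equivalent to any Brézis pseudomonotone mapping, bounded or not.

2020 *Mathematics subject classification*: primary 47H04; secondary 47H05, 47J20.

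*Keywords and phrases*: variational-like inequality, segmentary closed mapping, pseudomonotone operator, convex surface.

## 1. Introduction and preliminaries

Topologically pseudomonotone operators were introduced by Brézis [1] and studied in the set-valued case by Browder and Hess [3]. The method of Brézis, Nirenberg and Stampacchia [2] solves variational inequalities under a weaker condition, in which a limit is tested on one segment at a time (see also [4, 5]). This condition is known as segmentary closedness or, in [8], as C-pseudomonotonicity. Inoan extended it to variational-like inequalities, used it as the first hypothesis of an existence theorem [7, Theorem 2.1], and derived it from algebraic pseudomonotonicity under suitable continuity assumptions [7, Theorem 2.5]. We ask how much weaker than the condition of Brézis it is.

Throughout, $X$ is a real Banach space whose dual $X^*$ is separable. This includes all separable reflexive spaces. All set-valued mappings have nonempty values. Given a nonempty closed convex set $K\subset X$, $T:X\to2^{X^*}$ and $\eta:X\times X\to X$, the problem studied in [7] is the following.

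$$\text{Find } x\in K \text{ such that } \sup_{p\in T(x)}\langle p,\eta(y,x)\rangle\ge0 \text{ for all } y\in K. \tag{1.1}$$

Put $\sigma_T(x,v)=\sup_{p\in T(x)}\langle p,v\rangle$. The classical case $\eta(y,x)=y-x$ reads as follows.

$$\text{Find } x\in K \text{ such that } \sigma_T(x,y-x)\ge0 \text{ for all } y\in K. \tag{1.2}$$

We work with (1.2) and return to (1.1) in Corollary 2.4. Norm, weak and weak\* convergence are written $\to$, $\rightharpoonup$ and $\overset{*}{\rightharpoonup}$. The closed ball of radius $R$ about the origin is $B_R$; in the weak topology it is metrisable and has a countable base. We write $t_+=\max\{t,0\}$.

**Definition 1.1** [7]. The mapping $T$ is *$0-\eta$ segmentary closed* if $\sup_{p\in T(x)}\langle p,\eta(y,x)\rangle\ge0$ whenever some net $x_\alpha\rightharpoonup x$ satisfies

$$\sup_{p\in T(x_\alpha)}\langle p,\eta(z,x_\alpha)\rangle\ge0\quad\text{for all } z\in[x,y] \text{ and all }\alpha .$$

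For $\eta(y,x)=y-x$ we say *segmentary closed*. We add the word *sequentially* if the implication is required only for sequences.

This property depends only on signs, so it survives multiplication of $T$ by a positive function. The condition of Brézis does not. The two should therefore be compared up to the following relation, a variant of one used by Hadjisavvas [6].

**Definition 1.2.** Mappings $S,T:X\to2^{X^*}$ are *equivalent* if, for all $x,v\in X$, we have $\sigma_S(x,v)\ge0$ exactly when $\sigma_T(x,v)\ge0$.

Taking $K=[x,x+v]$, one sees that $S$ and $T$ are equivalent if and only if they give the same solutions of (1.2) for every $K$.

**Definition 1.3.** A point $x$ is a *Brézis point* of $S:X\to2^{X^*}$ if, whenever $x_n\rightharpoonup x$ and $s_n\in S(x_n)$:

(B1) the sequence $(s_n)$ is bounded;

(B2) $\limsup\langle s_n,x_n-x\rangle\le0$ implies $\limsup\langle s_n,y-x_n\rangle\le\sigma_S(x,y-x)$ for all $y\in X$.

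For a mapping with weakly compact values on a reflexive space, all points are Brézis points exactly when the mapping is bounded on bounded sets and satisfies the usual sequential pseudomonotonicity inequality.

**Definition 1.4.** A *convex surface* is the boundary $\partial C$ of a closed convex set $C\subset X$. The interior of $C$ may be empty.

Theorem 2.2 shows that a sequentially segmentary closed mapping with convex weakly\* compact values has a best equivalent mapping, whose Brézis points fill $X$ apart from a subset of countably many convex surfaces. No other continuity or monotonicity is assumed. Section 3 shows that, in infinite dimensions, one can go no further. Any countable union of convex surfaces is exceptional for some upper semi-continuous mapping of this class (Theorem 3.1). Any single convex surface is exceptional for a continuous single-valued operator satisfying Definition 1.1 for all nets (Theorem 3.3). Finally, on $\ell^2$, giving up (B1) does not remove the exceptional set (Theorem 3.4).

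The idea of improving an operator by passing to an equivalent one is taken from Hadjisavvas [6], who obtained upper semi-continuity and generic single-valuedness in this way for algebraically pseudomonotone operators. Steck [10] separated the condition of Brézis from the stronger Ky Fan hemicontinuity; our comparison is with the weaker condition. The form of the answer is modelled on Zajíček's description [11] of the nondifferentiability sets of convex functions by countable unions of surfaces. We know of no earlier result of this kind for segmentary closed mappings.

We need three lemmas. The first two are standard, and we include their short proofs.

**Lemma 1.5.** *Every weakly sequentially closed set $F\subset X$ is the zero set of a weakly sequentially continuous function $\delta:X\to[0,1]$.*

**Proof.** Let $\varrho$ be a metric inducing the weak topology on each ball. On $B_1$ put $\delta=\min\{1,\varrho(\cdot,F\cap B_1)\}$, the distance to the empty set being infinite. Suppose that $\delta$ has been defined on $B_R$, $R\in\mathbb N$. Extend it by zero to the weakly closed set $A=B_R\cup(F\cap B_{R+1})$, and then by Tietze's theorem to a weakly continuous $g:B_{R+1}\to[0,1]$. On $B_{R+1}$ put $\delta=\min\{1,g+\varrho(\cdot,A)\}$. Since weakly convergent sequences are bounded, the resulting function has the required properties. □

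**Lemma 1.6.** *Let $X$ be infinite-dimensional, and let $f\in X^*$ and $e\in X$ satisfy $\langle f,e\rangle=1$. There are sequences $w_n\rightharpoonup0$ and $g_n\overset{*}{\rightharpoonup}0$ with $\langle g_n,w_n\rangle=1$ and $\langle g_n,e\rangle=0$.*

**Proof.** Take unit vectors $w_n$ annihilated by the first $n$ terms of a dense sequence in $X^*$, and unit functionals $h_n$ with $\langle h_n,w_n\rangle=1$. Then $w_n\rightharpoonup0$, and we may assume that $h_n\overset{*}{\rightharpoonup}h$. The functionals $h_n-h-\langle h_n-h,e\rangle f$ are weakly\* null and vanish at $e$, and their values at $w_n$ tend to $1$. Discard finitely many and normalise. □

**Lemma 1.7** [9, Corollary]. *Let $g:X\to X$ map each open segment $]a,b[$ into $]g(a),g(b)[$. If $g(X)$ is not contained in a line, then $g$ is affine.*

## 2. A covering result

Write $\widehat T(x)=\{p/\|p\| : p\in T(x),\ p\ne0\}$. The next definition describes points where the implication in Definition 1.1 fails if errors tending to zero are allowed.

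**Definition 2.1.** A point $x$ is *singular* for $T$ if there are $x_n\rightharpoonup x$, $u_n\in\widehat T(x_n)$, $\xi\in X^*$ and $v\in X$ such that

$$\langle u_n,x_n-x\rangle\to0,\qquad u_n\overset{*}{\rightharpoonup}\xi,\qquad \sigma_T(x,v)<0\le\langle\xi,v\rangle. \tag{2.1}$$

The set of singular points is denoted by $\Sigma(T)$.

Suppose that $T(x)$ is convex and weakly\* compact. Separating it from $\{\lambda\xi:\lambda\ge0\}$, we see that a vector $v$ as in (2.1) exists if and only if $0\notin T(x)$ and $\xi$ is not a positive multiple of an element of $T(x)$.

**Theorem 2.2.** *Let $X^*$ be separable, and let $T:X\to2^{X^*}$ be sequentially segmentary closed, with convex weakly\* compact values. Then:*

(i) *$\Sigma(T)$ is contained in a countable union of convex surfaces;*

(ii) *no mapping equivalent to $T$ has a Brézis point in $\Sigma(T)$;*

(iii) *there is a mapping $S$ equivalent to $T$ whose set of Brézis points is $X\setminus\Sigma(T)$. If $T$ is single-valued, one can take $S=\rho T$ with $\rho:X\to(0,\infty)$.*

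**Proof.** (i) For each $R\in\mathbb N$ fix a countable base $\mathcal U_R$ of the weak topology of $B_R$. Let $V$ be a countable dense subset of $X$. For $U\in\bigcup_R\mathcal U_R$ and $v\in V$, define

$$A(U,v)=\{z\in X : \min\{\langle p,z-x'\rangle,\langle p,z+v-x'\rangle\}<0 \text{ for all } x'\in U,\ p\in T(x')\},$$

and let $C(U,v)$ be its closed convex hull. We show that the countably many surfaces $\partial C(U,v)$ cover $\Sigma(T)$.

Let $x$, $x_n$, $u_n$, $\xi$, $v$ be as in Definition 2.1, and choose $R\in\mathbb N$ with all $x_n\in B_R$. The set $\{\sigma_T(x,\cdot)<0\}$ is open, while $\{\langle\xi,\cdot\rangle\ge0\}$ is a closed half-space or all of $X$. Their intersection is nonempty, so it has interior points, and we may assume that $v\in V$.

There is $U\in\mathcal U_R$ with $x\in U\cap A(U,v)$. Otherwise, letting $U$ shrink to $x$, we obtain $x'_m\rightharpoonup x$ and $p_m\in T(x_m')$ with $\langle p_m,z-x_m'\rangle\ge0$ for all $z\in[x,x+v]$. This gives $\sigma_T(x,v)\ge0$, contrary to (2.1).

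For large $n$ we have $x_n\in U$, and hence

$$\langle u_n,z-x_n\rangle\le(-\langle u_n,v\rangle)_+\quad\text{for all } z\in A(U,v).$$

The inequality extends to $z\in C(U,v)$. If $C(U,v)$ contained a ball of radius $r>0$ about $x$, then $\|u_n\|=1$ would give

$$r\le\langle u_n,x_n-x\rangle+(-\langle u_n,v\rangle)_+\to0 .$$

Thus $x\in\partial C(U,v)$.

(ii) Suppose that (2.1) holds and that $x$ is a Brézis point of an equivalent mapping $S$. Then $\sigma_S(x,v)<0$. By (B1), there is $L>0$ bounding the norms of all elements of $S(x_n)$ for large $n$. Let $\Lambda\subset\mathbb R^2$ be the compact set of all cluster points of sequences

$$(\langle s_n,x_n-x\rangle,\ \langle s_n,v\rangle),\qquad s_n\in S(x_n).$$

If $(d,b)\in\Lambda$ and $d\le0$, then (B2), applied to a subsequence with $y=x$ and with $y=x+v$, gives $d=0$ and $b<0$. So $d\ge0$ on $\Lambda$, and $d$ is bounded away from zero on the compact part where $b\ge0$. For a small $t>0$ it follows that $tb-d<0$ on $\Lambda$. Hence there is $c>0$ with

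$$\sigma_S(x_n,x+tv-x_n)\le-c\quad\text{for large } n.$$

For these $n$ and $\|w\|\le c/(2L)$, we get $\sigma_S(x_n,x+tv+w-x_n)<0$. By equivalence the same holds for $T$, so $\langle u_n,x+tv-x_n\rangle\le-c/(2L)$. The left-hand side tends to $t\langle\xi,v\rangle\ge0$, a contradiction.

(iii) Let $Z=\{x:0\in T(x)\}$. By separation, $x\in Z$ if and only if $\sigma_T(x,\cdot)\ge0$. Definition 1.1 therefore shows that $Z$ is weakly sequentially closed. Moreover,

$$x_n\rightharpoonup x\notin Z,\quad u_n\in\widehat T(x_n)\quad\Longrightarrow\quad\liminf\langle u_n,x_n-x\rangle\ge0. \tag{2.2}$$

Indeed, if $\langle u_n,x-x_n\rangle\ge c>0$ along a subsequence, then $\langle u_n,z-x_n\rangle\ge0$ there whenever $\|z-x\|\le c$. This implies $\sigma_T(x,v)\ge0$ for $\|v\|\le c$, that is, $x\in Z$.

Let $(e_k)$ be dense in $B_1$, and put

$$N(x,p)=|\langle p,x\rangle|+\sum_{k\ge1}2^{-k}|\langle p,e_k\rangle| .$$

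Given $x_n\rightharpoonup x$ and unit functionals $u_n$, every subsequence has a further subsequence along which

$$u_n\overset{*}{\rightharpoonup}\xi,\quad \langle u_n,x_n-x\rangle\to d,\quad N(x_n,u_n)\to\nu=|d+\langle\xi,x\rangle|+\sum_{k\ge1}2^{-k}|\langle\xi,e_k\rangle|. \tag{2.3}$$

Here $\nu=0$ only if $\xi=0$ and $d=0$. Consequently,

$$x_n\rightharpoonup x\notin Z\cup\Sigma(T),\quad u_n\in\widehat T(x_n)\quad\Longrightarrow\quad\liminf N(x_n,u_n)>0. \tag{2.4}$$

We shall divide by $N$, and we first construct a factor that controls the quotient near $Z$. Let $\delta$ be given by Lemma 1.5 for $Z$. Define

$$G_k=\{x\notin Z:\ \|x\|\delta(x)\le1 \text{ and } N(x,u)\le1/k \text{ for some } u\in\widehat T(x)\},$$

and let $F_k$ consist of $Z$ and all weak limits of sequences in $G_k$. A point $x$ with $\delta(x)>1/R$ belongs to $F_k$ if and only if it lies in the weak closure of $G_k\cap B_R$. It follows that $F_k$ is weakly sequentially closed. It also follows that each $x\in\bigcap_kF_k\setminus Z$ is the weak limit of a sequence $x_k\in G_k$, and so is singular by (2.4).

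Let $\delta_k$ be given by Lemma 1.5 for $F_k$, and set

$$\theta=\delta\sum_{k\ge1}2^{-k}k^{-1}\delta_k .$$

This function is weakly sequentially continuous and positive outside $Z\cup\Sigma(T)$. Since $\delta_k$ vanishes on $G_k$,

$$\theta(x)\le\delta(x)N(x,u)\quad\text{if } x\notin Z,\ \|x\|\delta(x)\le1,\ u\in\widehat T(x). \tag{2.5}$$

Define

$$S(x)=\begin{cases}\{0\}&\text{if } x\in Z,\\ \{\theta(x)u/N(x,u):u\in\widehat T(x)\}&\text{if }\theta(x)>0,\\ \delta(x)\widehat T(x)&\text{otherwise.}\end{cases}$$

For fixed $x\notin Z$, both $\|p\|$ and $N(x,p)$ lie between positive constants on the weakly\* compact set $T(x)$, and the supremum defining $\sigma_T(x,v)$ is attained. Hence $S$ is equivalent to $T$. If $T$ is single-valued, then $S=\rho T$ with $\rho>0$.

Let $x_n\rightharpoonup x$ and $s_n\in S(x_n)$. If $x\in Z$, then $\delta(x_n)\to0$, and (2.5) gives $\|s_n\|\le\delta(x_n)$ for large $n$. Thus (B1) and (B2) hold.

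If $x\notin Z\cup\Sigma(T)$, then $s_n=\theta(x_n)u_n/N(x_n,u_n)$ for large $n$, with $u_n\in\widehat T(x_n)$. So (B1) follows from (2.4). Assume that $\limsup\langle s_n,x_n-x\rangle\le0$, and fix $y$. Choose a subsequence that realises $\limsup\langle s_n,y-x_n\rangle$ and satisfies (2.3). Then $\theta(x)d/\nu\le0$, so $d=0$ by (2.2). As $x$ is not singular, $\xi$ is a positive multiple of an element of $T(x)$. Also $\nu=N(x,\xi)$. Therefore, along the subsequence,

$$s_n\overset{*}{\rightharpoonup}s=\frac{\theta(x)\xi}{N(x,\xi)}\in S(x),\qquad \langle s_n,y-x_n\rangle\to\langle s,y-x\rangle\le\sigma_S(x,y-x).$$

This proves (B2). By (ii), $S$ has no other Brézis points. □

**Remark 2.3.** Convex surfaces are closed and nowhere dense, so the Brézis points of $S$ form a residual set. In $\mathbb R^m$, part (i) shows that the direction $Tx/\|Tx\|$ of a single-valued segmentary closed operator is continuous at every point where $Tx\ne0$, except on a set of Hausdorff dimension at most $m-1$.

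Recall that $\eta$ is of *type ql* in the first variable if $\eta(z,x)\in[\eta(a,x),\eta(b,x)]$ whenever $z\in[a,b]$.

**Corollary 2.4.** *Let $X^*$ be separable and $\dim X\ge2$. Suppose that $\eta$ is continuous, injective and of type ql in the first variable, with $\eta(x,x)=0$. Let $T$ be $0-\eta$ segmentary closed, with weakly\* compact values. Then there is a mapping $S$ such that, for every $K$, problem (1.1) has the same solutions as problem (1.2) for $S$, and all points outside countably many convex surfaces are Brézis points of $S$.*

**Proof.** A plane cannot be mapped continuously and injectively into a line. So Lemma 1.7 gives $\eta(y,x)=L_x(y-x)$, with $L_x$ bounded and linear. Let $F(x)$ be the weakly\* closed convex hull of $L_x^*T(x)$. Then $\sigma_F(x,y-x)=\sup_{p\in T(x)}\langle p,\eta(y,x)\rangle$, and Theorem 2.2 applies to $F$. □

## 3. An optimality result

In the next two theorems $X$ is infinite-dimensional. We fix a unit functional $f$, a vector $e$ with $\langle f,e\rangle=1$, and sequences $(w_n)$, $(g_n)$ as in Lemma 1.6. A functional is an *outer normal* to $C$ at $z\in C$ if it attains its maximum over $C$ at $z$.

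**Theorem 3.1.** *Let $X$ be infinite-dimensional with separable dual, and let $E$ be a countable union of convex surfaces. There is a sequentially segmentary closed mapping $T$, upper semi-continuous for the norm topologies and with compact convex values, such that $E\subset\Sigma(T)$.*

**Proof.** We enlarge a piecewise constant monotone mapping at countably many points.

(i) Let $M$ be the subdifferential of the convex function

$$x\mapsto\langle f,x\rangle+\sum_{n\ge1}(\langle g_n,x\rangle-1)_+ .$$

The sum is locally finite because $(g_n)$ is bounded and weakly\* null. Thus $M(x)$ consists of the functionals $f+\sum_n\tau_ng_n$, where $\tau_n=0$, $\tau_n\in[0,1]$ or $\tau_n=1$ according as $\langle g_n,x\rangle$ is less than, equal to or greater than $1$. In particular,

$$\langle p,e\rangle=1\quad\text{for all } p\in M(x). \tag{3.1}$$

The mapping $M$ is monotone, has compact convex values, and satisfies $M(x')\subset M(x)$ for $x'$ near $x$. It is therefore segmentary closed, by [7, Theorem 2.5] with $\eta(y,x)=y-x$. Off the hyperplanes $\{g_n=1\}$, its value is a single element of the countable set

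$$\Phi=\Big\{f+\sum_{n\in I}g_n: I\subset\mathbb N \text{ finite}\Big\}.$$

Write $E=\bigcup_{C\in\mathcal C}\partial C$, where $\mathcal C$ is a countable family of closed convex sets with nonempty boundaries. Let $\mathcal H$ consist of the hyperplanes $\{g_n=1\}$ and the hyperplanes $\{p=\sup_Cp\}$, where $p\in\Phi$, $C\in\mathcal C$ and the supremum is finite. Enumerate as $C_1,C_2,\dots$ the members of $\mathcal C$ together with both closed half-spaces bounded by each member of $\mathcal H$.

(ii) By separability, we can choose indices $k(j)$ and points $z_j\notin C_{k(j)}$ with $\operatorname{dist}(z_j,C_{k(j)})<1/j$, such that every point of every $\partial C_k$ is the norm limit of a subsequence of $(z_j)$ with $k(j)=k$. Choose unit functionals $q_j$ with $\langle q_j,z_j\rangle>\sup_{C_{k(j)}}q_j$.

Next choose $n_j\ge j$ and distinct points $c_j\notin\bigcup_k\partial C_k$ such that

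$$\|c_j-z_j-(k(j)+2)w_{n_j}\|<1/j,\qquad|\langle q_j,c_j-z_j\rangle|<1/j, \tag{3.2}$$

$$\langle q_j,c_j\rangle>\sup_{C_{k(j)}}q_j,\qquad\langle g_{n_j},c_j\rangle>k(j)+1. \tag{3.3}$$

This is possible because $z_j+(k(j)+2)w_{n_j}$ satisfies these strict inequalities when $n_j$ is large, and the set to be avoided is meagre. Put

$$T(c_j)=\operatorname{co}(M(c_j)\cup\{q_j\}),\qquad T(x)=M(x)\ \text{ at all other points.}$$

By (3.3), the sequence $(c_j)$ has no norm convergent subsequence, and $k(j)$ is bounded along each bounded subsequence. The first fact gives $T(x')\subset T(x)$ for $x'$ near $x$, so $T$ is upper semi-continuous.

(iii) Suppose that $x_n\rightharpoonup x$ and $\sigma_T(x_n,z-x_n)\ge0$ for all $z\in[x,y]$. If infinitely many $x_n$ lie outside $\{c_j:j\in\mathbb N\}$, then $\sigma_T(x,y-x)\ge\sigma_M(x,y-x)\ge0$. If some $c_j$ occurs infinitely often, then $x=c_j$ and the conclusion is part of the hypothesis.

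In the remaining case, $(x_n)$ has a subsequence of points $c_j$ with $j\to\infty$ and $k(j)=k$ fixed. Along it, $z_j\rightharpoonup x$ by (3.2). Hence $x\in C_k$, and $\langle q_j,c_j-x\rangle>0$ by (3.3). Fix $p^0=f+\sum_n\tau_n^0g_n\in M(x)$. For large $j$ we have $\langle g_{n_j},x\rangle<1$, so every $p=f+\sum_n\tau_ng_n\in M(c_j)$ satisfies

$$\langle p-p^0,c_j-x\rangle=\sum_n(\tau_n-\tau_n^0)\langle g_n,c_j-x\rangle\ge\langle g_{n_j},c_j-x\rangle\ge1 .$$

Here we used that all terms of the sum are nonnegative. Since $\langle p^0,c_j-x\rangle\to0$, we get $\sigma_T(c_j,x-c_j)<0$ for large $j$. This case is therefore impossible, and $T$ is sequentially segmentary closed.

(iv) Let $z\in\partial C_k$. Take a subsequence with $k(j)=k$, $z_j\to z$ and $q_j\overset{*}{\rightharpoonup}\xi$. Then $\xi$ is an outer normal to $C_k$ at $z$. By (3.2), $c_j\rightharpoonup z$ and $\langle q_j,c_j-z\rangle\to0$. Also $T(z)=M(z)$ does not contain $0$. Thus either $z$ is singular, or $M(z)$ contains an outer normal to $C_k$ at $z$.

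By (3.1), $M(z)$ cannot contain outer normals to two opposite half-spaces. So every point of every hyperplane in $\mathcal H$ is singular. Finally, let $C\in\mathcal C$, and let $z\in\partial C$ lie on none of these hyperplanes. Then $M(z)=\{p\}$ with $p\in\Phi$ and $\langle p,z\rangle\ne\sup_Cp$. Hence $z$ is singular as well. □

Theorems 2.2 and 3.1 give the following characterisation.

**Corollary 3.2.** *Let $X$ be infinite-dimensional with separable dual. For $E\subset X$, the following are equivalent:*

(a) *$E$ is contained in a countable union of convex surfaces;*

(b) *there is a sequentially segmentary closed mapping $T$ with convex weakly\* compact values such that no mapping equivalent to $T$ has a Brézis point in $E$.*

No convex surface can be excluded even if we require continuity, single values and the original definition with nets.

**Theorem 3.3.** *Let $X$ be infinite-dimensional with separable dual, and let $C\subset X$ be closed and convex. There is a continuous segmentary closed operator $T:X\to X^*$ with $\partial C\subset\Sigma(T)$.*

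**Proof.** (i) We may assume that $\partial C\ne\emptyset$. Let $C'\subset\partial C$ be the possibly empty set of maximisers of $f$ on $C$, and put $\varepsilon_j=1/(4\,j!)$. Choose nonempty sets $D_j\in\{C,C'\}$ and points $z_j\notin C$ with $\operatorname{dist}(z_j,D_j)<\varepsilon_j$. We arrange that each point of $\partial C$ is the limit of a subsequence of $(z_j)$ with $D_j=C$, and each point of $C'$ is the limit of a subsequence with $D_j=C'$.

If $D_j=C$, let $q_j$ be a unit functional with $\langle q_j,z_j\rangle>\sup_Cq_j$, except that for the indices used to approximate $C'$ we always take $q_j=-f$. (We use disjoint sets of indices for the two approximations, also when $C'=C$.) By separation and the Lindelöf property, there are unit functionals $\varphi_l$ such that, for each nonempty $D\in\{C,C'\}$ and each $x\notin D$, some $l$ satisfies $\langle\varphi_l,x\rangle>\sup_D\varphi_l$. The set

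$$W_j=\Big\{x\notin C:\ \langle q_j,x\rangle>\sup_{D_j}q_j-\varepsilon_j,\ \ \langle\varphi_l,x\rangle<\sup_{D_j}\varphi_l+\varepsilon_j\ \text{ for } l\le j\Big\}$$

is weakly open and contains $z_j$. Inductively choose $n_j\ge j$ so large that

$$c_j=z_j+2w_{n_j}\in U_j=W_j\cap\{g_{n_j}>1\},\qquad|\langle q_j,w_{n_j}\rangle|<1/j,$$

and $\langle g_{n_j},c_i\rangle<1$ for $i<j$. Let $\psi_j:X\to[0,1]$ be weakly continuous, equal to $1$ at $c_j$ and to $0$ outside $U_j$. Define

$$Tx=f+\sum_{j\ge1}P_j(x),\qquad P_j(x)=\psi_j(x)g_{n_j}+j!\,(2\psi_j(x)-1)_+\,q_j .$$

The sum is locally finite in the norm topology, so $T$ is continuous. Also $T=f$ on $C$.

(ii) Terms of index greater than $j$ vanish at $c_j$, so $\|Tc_j/j!-q_j\|\to0$. Hence $u_j=Tc_j/\|Tc_j\|$ is defined for large $j$, and $\|u_j-q_j\|\to0$. Along a subsequence with $z_j\to z\in\partial C$, we have $c_j\rightharpoonup z$ and $\langle u_j,c_j-z\rangle\to0$.

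If $z\in C'$, we can choose the subsequence with $q_j=-f$. Otherwise we can choose it so that $q_j$ converges weakly\* to an outer normal to $C$ at $z$. In neither case is the limit a positive multiple of $Tz=f$. Thus $z$ is singular.

(iii) Fix $x\in X$. By the choice of the $\varphi_l$, there are $J$ and a weak neighbourhood $V$ of $x$ such that, for all $j>J$,

$$\langle g_{n_j},x\rangle\le1/4,\qquad V\cap U_j=\emptyset\ \text{ if } x\notin D_j .$$

For $j>J$ and $x'\in V\cap U_j$ we then have $\langle g_{n_j},x'-x\rangle\ge3/4$ and $j!\langle q_j,x'-x\rangle\ge-1/4$. Put $T_J=f+\sum_{j\le J}P_j$, so that $T_Jx=Tx$. Since $(2\psi_j-1)_+\le\psi_j$,

$$\langle Tx',x'-x\rangle\ge\langle T_Jx',x'-x\rangle+\frac12\sum_{j>J}\psi_j(x')\quad\text{for } x'\in V. \tag{3.4}$$

Let $x_\alpha\rightharpoonup x$ be a net with $\langle Tx_\alpha,z-x_\alpha\rangle\ge0$ for $z\in[x,y]$. The operator $T_J$ is a combination of finitely many fixed functionals with bounded weakly continuous coefficients. So $T_Jx_\alpha\to Tx$ and $\langle T_Jx_\alpha,x_\alpha-x\rangle\to0$. Now (3.4) gives $\sum_{j>J}\psi_j(x_\alpha)\to0$ and $\langle Tx_\alpha,x_\alpha-x\rangle\to0$.

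Eventually $(2\psi_j(x_\alpha)-1)_+=0$ for all $j>J$, and therefore $Tx_\alpha\to Tx$ in norm. It follows that $\langle Tx,y-x\rangle=\lim\langle Tx_\alpha,y-x_\alpha\rangle\ge0$. □

The optimality statements above use (B1). Indeed, the argument following (3.4) shows that the unbounded operator of Theorem 3.3 satisfies (B2) everywhere. Our last example shows that (B2) alone cannot always be achieved. We identify $\ell^2$ with its dual.

**Theorem 3.4.** *There is a Lipschitz segmentary closed operator $T:\ell^2\to\ell^2$ with the following properties:*

(a) *$\Sigma(T)$ contains the unit sphere with one point removed;*

(b) *for every mapping $S$ equivalent to $T$, condition* (B2) *fails at all points of a residual subset of the unit sphere.*

**Proof.** (i) Fix $a$ with $\|a\|=2$, and a sequence $(z_j)$ of distinct unit vectors that is dense in the unit sphere. Choose unit vectors $w_j$ orthogonal to $a,z_1,\dots,z_j,w_1,\dots,w_{j-1}$. Put $c_j=z_j+w_j$, and let $Q_j$ be the closed ball of radius $1/4$ about $c_j$. For $i<j$ we have $\langle w_j,c_j-c_i\rangle=1$, so these balls are disjoint. Since $\|c_j\|=\sqrt2$, they lie in $B_2\setminus B_1$. Define

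$$Tx=\begin{cases}(1-t)z_j+t(x-a)&\text{if } x\in Q_j,\text{ where } t=4\|x-c_j\|,\\ x-a&\text{if } x\notin\bigcup_jQ_j.\end{cases}$$

Thus $T$ is obtained from $x-a$ by adding uniformly Lipschitz terms with disjoint supports, so it is Lipschitz.

(ii) Let $x_\alpha\rightharpoonup x$ be a net with $\langle Tx_\alpha,x_\alpha-x\rangle\le0$. As $T$ is continuous, segmentary closedness follows if some subnet converges in norm. Note that

$$\langle x_\alpha-a,x_\alpha-x\rangle=\|x_\alpha-x\|^2+o(1). \tag{3.5}$$

This settles the case in which a subnet lies outside all the $Q_j$. Otherwise we may assume that $x_\alpha\in Q_j$ with $j=j(\alpha)$, that $t_\alpha=4\|x_\alpha-c_j\|\to t$, and that $j(\alpha)$ is constant or tends to infinity.

If $j$ is constant, then $t_\alpha\|x_\alpha-x\|^2\to0$ by (3.5). For $t>0$ this gives $x_\alpha\to x$, and for $t=0$ we have $x_\alpha\to c_j$.

Suppose that $j(\alpha)\to\infty$. Then $w_j\rightharpoonup0$, so

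$$\|x\|\le\liminf\|x_\alpha-w_j\|\le1+\frac t4,\qquad\|x_\alpha-x\|\ge\langle w_j,x_\alpha-x\rangle\ge\frac34-o(1).$$

Also $\langle z_j,x_\alpha-x\rangle\ge1-\langle z_j,x\rangle-t_\alpha/4$. Together with (3.5), these estimates give

$$\langle Tx_\alpha,x_\alpha-x\rangle\ge(1-t_\alpha)(1-\langle z_j,x\rangle)+t_\alpha\Big(\frac5{16}-o(1)\Big).$$

If $t>0$, the lower limit of the right-hand side is at least $-t/4+5t/16>0$. If $t=0$, then $\|x\|\le1$, and $z_j\ne x$ eventually because the $z_j$ are distinct. In that case the first term is eventually positive and the second is eventually nonnegative. Both alternatives contradict the choice of the net. Hence $T$ is segmentary closed.

(iii) Let $\|x\|=1$ and $x\ne-a/2$. Then $Tx=x-a$ is nonzero and is not a positive multiple of $x$. So $v=x-Tx/\|Tx\|$ satisfies

$$\langle Tx,v\rangle<0<\langle x,v\rangle. \tag{3.6}$$

Along any subsequence with $z_j\to x$, we have $c_j\rightharpoonup x$, $Tc_j=z_j\to x$ and $\langle z_j,c_j-x\rangle=\langle z_j,z_j-x\rangle\to0$. This proves (a).

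Now let $S$ be equivalent to $T$, and choose $s_j\in S(c_j)$. Since $s_j$ is negative wherever $\langle z_j,\cdot\rangle$ is negative, $s_j=\lambda_jz_j$ with $\lambda_j>0$. The set

$$G=\bigcap_{m\ge1}\bigcup_{j\ge m}\{x:\ \|x\|=1,\ (1+\lambda_j)\|x-z_j\|<1/j\}$$

is a countable intersection of dense open subsets of the sphere. Let $x\in G\setminus\{-a/2\}$. Along a subsequence we have $z_j\to x$, $c_j\rightharpoonup x$ and $\langle s_j,c_j-x\rangle\to0$. With $v$ as in (3.6), $\langle s_j,v\rangle>0$ for large $j$ in this subsequence, so

$$\limsup\langle s_j,x+v-c_j\rangle\ge0>\sigma_S(x,v).$$

Thus (B2) fails at $x$, which proves (b). □

**Remark 3.5.** The operator of Theorem 3.4 equals $x-a$ outside $B_2$. With $\eta(y,x)=y-x$, it therefore satisfies all the hypotheses (H1)–(H7) of [7, Theorem 2.1] on every nonempty closed convex $K$. For (H4), take $B$ to be a point of $K$ and $D=K\cap B_R$ with $R$ large.

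It is not equivalent to an algebraically pseudomonotone mapping either. If $\langle a,z_j\rangle>11/10$ and $y=\frac{11}{10}z_j$, then $Ty=y-a$ and

$$\langle Tc_j,y-c_j\rangle=\frac1{10}>0,\qquad\langle Ty,y-c_j\rangle=\frac1{10}\Big(\frac{11}{10}-\langle a,z_j\rangle\Big)<0 .$$

So that existence theorem applies to a Lipschitz operator that cannot be replaced by an equivalent pseudomonotone mapping in either sense.
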